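\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofoutline}{\proof[Proof Outline]}{\endproof}

\title{A Short Convergence Proof for\\ Multiscale Gaussian Process Level Set Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiscale algorithm of Shekhar and Javidi estimates a level set of a Gaussian Process (GP) sample from noisy evaluations. Their main theorem bounds its error in two ways, through a dimension of the region near the threshold and through the information gain. A short proof of this theorem is given. It is shown that the error of the final output is at most the width of every confidence interval that the algorithm selects. The error is therefore controlled by the smallest posterior variance at which an evaluation is made. Bounding this variance by averaging gives one rate, and bounding it by the pigeonhole principle gives the other. The confidence intervals are justified by two union bounds.
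\end{abstract}

\section{Introduction}

Let $f:\X\to\mathbb{R}$ be an unknown function, and suppose that a query at $x$ returns
\[
y=f(x)+\eta,
\]
where $\eta$ is noise. Fix a threshold $\tau>0$. After at most $n$ adaptive queries, we must output an estimate $\hat S_\tau$ of the set $S_\tau=\{x: f(x)\ge\tau\}$. Its loss is
\[
\LL(\hat S_\tau,S_\tau)=\sup_{x\in\hat S_\tau\triangle S_\tau}|f(x)-\tau|,
\]
with $\sup\emptyset=0$. \citet{SJ19}, cited below as SJ, proposed a tree-based algorithm for this problem under a GP prior. Their main result, Theorem~1, gives two convergence rates for it. In this paper we derive both rates from a single inequality.

\subsection{Related Work}

\citet{Got13} analyzed level set estimation on a finite domain. They bounded the ambiguity of the selected point by its confidence width, showed that this ambiguity decreases with time, and summed the widths as in \citet{Sri12}. SJ extended this method to a tree of partitions and added a count of the evaluations at each depth. Their proof imports a chaining bound and a variance bound from \citet{SJ18}. We know of no other proof of their theorem. \citet{Nik25} obtained bounds of the same two types for Pareto set identification, and \citet{Bac21} studied bisection for level sets without noise.

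Our ingredients have precedents. Comparing the selected cell with the cell that contains a distinguished point is the basic step of optimistic optimization \citep{KSU08,Mun11}. There the point is a maximizer, and here it is a point that the output misclassifies. Counting a tree through its refined nodes appears in \citet{Mun11} and \citet{Bac21}. The smallest posterior variance along a query sequence is used by \citet{Iwa25}, and chaining along a search tree by \citet{CV16}.

\subsection{Contributions}

\begin{itemize}[leftmargin=*]
\item We compare each round directly with the \emph{final} loss (Lemma~\ref{lem:main}). No relation between successive rounds or successive depths is then needed.
\item We obtain the two rates from two elementary estimates of the same number, the smallest posterior variance at an evaluation.
\item We bound the variation of $f$ in a cell by a union bound on the algorithm's own tree. No result of SJ or of \citet{SJ18} is assumed.
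\end{itemize}

Two points in the printed theorem need care: the depth limit and the use of the dimension. In both we follow SJ's own proof, as explained in Remarks~\ref{rem:depth} and~\ref{rem:dim}.

\section{Preliminaries}

The function $f$ is drawn from $GP(0,k)$, and the noise variables are independent $N(0,\sigma^2)$. We write $d_k(x,x')$ for the standard deviation of $f(x)-f(x')$. Given the first $j$ observations, $f(x)$ is Gaussian with mean $\mu_j(x)$ and variance $\sigma_j^2(x)$. This variance depends only on the query locations. It equals the least mean squared error of a linear predictor of $f(x)$ from noisy observations at those locations, regarded as fixed.

\begin{definition}
The \emph{metric dimension} $D_m$ of $(\X,d)$ is the infimum of the $a>0$ such that $\X$ can be covered by $\Oh(r^{-a})$ balls of radius $r$. The \emph{packing number} $M(A,r)$ is the largest size of a subset of $A$ whose points are at mutual distance at least $r$.
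\end{definition}

The symbol $\Ot$ refers to $n\to\infty$, with the model, $\tau$ and the confidence parameter $\delta\in(0,1/2)$ fixed. It hides powers of $\log n$. Accordingly, we assume that $n$ exceeds a deterministic constant.

\section{Main Results}

Section~\ref{sec:ass} lists the assumptions and Section~\ref{sec:outline} explains the idea. Section~\ref{sec:alg} recalls the algorithm and analyzes it.

\subsection{Assumptions}\label{sec:ass}

As in SJ, $(\X,d)$ is a compact metric space with $D_m<\infty$ that carries a binary tree of partitions.
\begin{enumerate}[label=\textbf{X\arabic*}]
\item The nodes of depth $h\ge0$ form a set $\X_h\subset\X$ of $2^h$ points.
\item Each node has a cell. The cell of the root is $\X$, and each cell is partitioned by the cells of the two children.
\item For constants $0<v_2\le1\le v_1$ and $0<\rho<1$, the cell of $x\in\X_h$ contains the ball $B(x,v_2\rho^h)$ and lies in $B(x,r_h)$, where $r_h=v_1\rho^h$.
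\end{enumerate}
The $2^h$ nodes of depth $h$ are thus $v_2\rho^h$-separated, so
\begin{equation}\label{eq:Dm}
D_m\log(1/\rho)\ge\log2 .
\end{equation}
The covariance function satisfies the following conditions.
\begin{enumerate}[label=\textbf{C\arabic*}]
\item $d_k(x,x')\le g(d(x,x'))$ for a continuous non-decreasing $g$ with $g(0)=0$.
\item $g(r)\le C_kr^\alpha$ for all small $r$, where $0<\alpha\le1$.
\end{enumerate}

\begin{remark}
As usual, $f$ is taken with continuous paths. We also choose the upper bound $g$ so that $g(r)\ge cr$ on $(0,v_1]$ for some $c>0$. This excludes no kernel, since $\max\{g(r),r\}$ satisfies C1 and C2 whenever $g$ does.
\end{remark}

\subsection{General Outline}\label{sec:outline}

Let $L$ be the loss of the final output.
\begin{itemize}
\item A point that is misclassified at the end was undecided in every round. Hence every selected interval has width at least $L$.
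\item The width is the sum of a noise term and a variation term. Until the depth limit is reached, the algorithm evaluates when the first is larger and refines when the second is larger.
\item A large $L$ therefore forces every evaluation to have a large variance, and every refined node to be shallow. A shallow tree has few nodes, so some node is evaluated many times, which makes its variance small. This bounds $L$.
\end{itemize}

\subsection{The algorithm and its analysis}\label{sec:alg}

After $j$ evaluations, a node $x$ of depth $h$ with parent $p$ is given an interval $[l(x),u(x)]$. It is the intersection of
\begin{equation}\label{eq:interval}
\mu_j(x)\pm\big(\beta_n\sigma_j(x)+V_h\big)
\end{equation}
with $\mu_j(p)\pm(\beta_n\sigma_j(p)+V_{h-1}+V_h)$ and with the previous interval of $x$, when these exist.

\medskip\noindent\textbf{Algorithm 1 (SJ).} Initially only the root is active and $\hat S_\tau=\emptyset$. Repeat the following round until $n$ evaluations have been made, and then output $\hat S_\tau$.
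\begin{enumerate}
\item Update the interval of each active node $x$. If $l(x)\ge\tau$, deactivate $x$ and add its cell to $\hat S_\tau$. If $u(x)<\tau$, deactivate $x$ and discard its cell. Stop if no node remains active.
\item Select an active node $x$ maximizing $\max\{u(x)-\tau,\ \tau-l(x)\}$. Let $h$ be its depth.
\item If $\beta_n\sigma_j(x)<V_h$ and $h\le h_{\max}$, \emph{refine} $x$, that is, replace it by its two children. Otherwise \emph{evaluate} $f$ at $x$.
\end{enumerate}

The parameters are those used in Appendix~A.1 of SJ:
\begin{gather*}
h_{\max}=\frac{\log n}{2\alpha\log(1/\rho)},\qquad
\beta_n=\sqrt{2\log(2n4^{h_{\max}}/\delta)},\\
V_h=g(r_h)\Big(\sqrt{C_2+2\log(2^hh_{\max}/\delta)+(4D_m/\alpha)\log(1/r_h)}+C_3\Big).
\end{gather*}
Any constants $C_2\in\mathbb{R}$ and $C_3\ge0$ will do, including theirs. The greatest depth that can be reached is $H=\lfloor h_{\max}\rfloor+1$. Put $\Lambda=\max_{h\le H}V_h\rho^{-\alpha h}$. Then $H$, $\beta_n$ and $\Lambda$ are $\Ot(1)$, and
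\begin{equation}\label{eq:V}
V_h\le\Lambda\rho^{\alpha h}\quad(h\le H),\qquad V_H\le\Lambda/\sqrt n .
\end{equation}
Appendix~\ref{app:events} shows that each of the following events has probability at least $1-\delta$.
\begin{itemize}
\item[$E_1$:] $|f(x)-\mu_j(x)|\le\beta_n\sigma_j(x)$ for all $j<n$ and all nodes $x$ of depth at most $H$.
\item[$E_2$:] $|f(z)-f(x)|\le V_h$ for all $h$, all $x\in\X_h$ and all $z$ in the cell of $x$.
\end{itemize}

\begin{remark}\label{rem:depth}
The main text of SJ defines $h_{\max}$ with $\min\{\rho,1/2\}$ in place of $\rho$, whereas their proof uses the value above. The two agree when $\rho\le1/2$. For $\rho>1/2$ the theorem can fail with the smaller value; see Appendix~\ref{app:reading}.
\end{remark}

\begin{lemma}\label{lem:main}
Suppose that $E_1$ and $E_2$ hold, and let $L$ be the loss of the final output. If the algorithm runs out of active nodes, then $L=0$. If a round selects a node $x$ of depth $h$ with current posterior standard deviation $s$, then
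\begin{align}
\max\{L,\ |f(x)-\tau|\}&\le4V_h &&\text{if $x$ is refined},\label{eq:refine}\\
L&\le4\max\{\beta_ns,\ \Lambda/\sqrt n\}&&\text{if $x$ is evaluated}.\label{eq:eval}
\end{align}
\end{lemma}

\begin{proof}
By $E_1$ and $E_2$, the interval of a node contains all values of $f$ on its cell. So no cell is wrongly accepted or discarded. Any $z\in\hat S_\tau\triangle S_\tau$ therefore lies, at all times, in the cell of some active node $x'$. This proves the first claim. The selection rule and $l(x)<\tau\le u(x)$ give
\[
|f(z)-\tau|\le\max\{u(x')-\tau,\tau-l(x')\}\le\max\{u(x)-\tau,\tau-l(x)\}\le u(x)-l(x).
\]
Both $f(x)$ and $\tau$ lie in $[l(x),u(x)]$. Taking the supremum over $z$ and using \eqref{eq:interval}, we get
\[
\max\{L,\ |f(x)-\tau|\}\le u(x)-l(x)\le4\max\{\beta_ns,\ V_h\}.
\]
If $x$ is refined, then $\beta_ns<V_h$. If it is evaluated, then either $V_h\le\beta_ns$, or $h=H$ and $V_h\le\Lambda/\sqrt n$.
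\end{proof}

We now define the quantities in the theorem. Let $s_j$ be the posterior standard deviation at the $j$th evaluated point just before its evaluation, and let $K$ be the prior covariance matrix of the evaluated points. Put
\[
J_n=\sum_js_j^2,\qquad I_n=\tfrac12\log\det(\mathrm{Id}+\sigma^{-2}K),\qquad \kappa=\max\Big\{2\sigma^2,\ \sup_xk(x,x)\Big\}.
\]
Thus $I_n$ is the information gain of these points. Measuring each variance after the update would multiply it by $\sigma^2/(\sigma^2+s_j^2)$, which changes $J_n$ only by a bounded factor.

Let $h_r=\max\{h:r_h\ge r\}$ and $\zeta(r)=\{x:|f(x)-\tau|\le10V_{h_r}\}$. The dimension $\tilde D$ is the infimum of the $a>0$ with $M(\zeta(r),r)=\Oh(r^{-a})$. Since the nodes of a given depth are separated, it controls how many of them are near the threshold:
\begin{equation}\label{eq:count}
\#\{x\in\X_h:|f(x)-\tau|\le4V_h\}\le C\rho^{-ah}\qquad(0\le h\le h_{\max}).
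\end{equation}
SJ use $\tilde D$ only through this count, with $a=\tilde D$ and with $10$ in place of $4$ (their Appendix~A.2). We use it in the same way, and we allow $C=\Ot(1)$.

\begin{theorem}[Theorem~1 of SJ]\label{thm:main}
Under X1--X3 and C1--C2, with probability at least $1-2\delta$, the output of Algorithm~1 satisfies
\begin{align}
\LL(\hat S_\tau,S_\tau)&=\Ot\big(n^{-\alpha/(a+2\alpha)}\big),\label{eq:dim}\\
\LL(\hat S_\tau,S_\tau)&=\Ot\big(\beta_n\sqrt{J_n/n}\big),\label{eq:info}
\end{align}
where $a\ge0$ is any exponent in \eqref{eq:count}; SJ's statement is the case $a=\tilde D$. Moreover, $J_n\le2(\sigma^2+\kappa)I_n$.
\end{theorem}

\begin{proofoutline}
Apply \eqref{eq:eval} at the evaluation with the smallest $s_j$, and call this value $s_*$. Averaging gives $s_*^2\le J_n/n$, which yields \eqref{eq:info}. If $N$ nodes are ever active, the pigeonhole principle gives $s_*^2\le\kappa N/n$. By \eqref{eq:refine}, $N=\Ot(1+L^{-a/\alpha})$, which yields \eqref{eq:dim}. Appendix~\ref{app:proof} gives the full proof with explicit constants.
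\end{proofoutline}

\begin{remark}\label{rem:dim}
SJ take \eqref{eq:count} with $a=\tilde D$ to hold by definition. This treats the infimum as attained. When it is not, $\tilde D$ should be read as any larger number, in their proof and in ours. It also ignores a constant factor in the packing radius and the dependence of $V_h$ on $n$. For completeness, Appendix~\ref{app:reading} justifies ignoring them.
\end{remark}

\noindent\textbf{Comparison with the existing proof:} SJ argue that the selected index decreases with time, so that the final loss is at most its time average. They bound the index in two ways, one of which passes through the parent node and needs $V_{h-1}\le2V_h$. For \eqref{eq:dim} they compute an evaluation quota for each depth and solve for a depth that must be reached. For \eqref{eq:info} they split the evaluations into two classes and apply Cauchy--Schwarz. Lemma~\ref{lem:main} and the two estimates of $s_*$ replace these steps. For $E_2$, they bound the metric dimension of $(\X,d_k)$ and invoke a chaining result for that metric. We use the given tree, so no nets or covering estimates for $d_k$ are needed.

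\section{Conclusion and Future Work}

Both convergence rates of the multiscale algorithm follow from one fact: no selected interval is narrower than the final loss. The proof needs only that the intervals are valid and contained in \eqref{eq:interval}. So the theorem also holds if the parent intervals and running intersections are removed from the algorithm. SJ's separate estimates of the information gain, their Theorems~2 and~3, are not treated here. It would be interesting to see whether the same comparison shortens the analysis of Pareto set identification in \citet{Nik25}.

\appendix
\section{Appendix}

\subsection{Details of Algorithm 1}\label{app:events}

We use the bound $\Pr(|Z|>t)\le e^{-t^2/2}$ for a standard Gaussian $Z$.

\paragraph{The parameter $\beta_n$.} The event $E_1$ involves $n$ values of $j$ and fewer than $2^{H+1}\le4\cdot2^{h_{\max}}$ nodes. Conditionally on the first $j$ observations, each of its inequalities fails with probability at most $e^{-\beta_n^2/2}$. Once $h_{\max}\ge1$, it follows that
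\[
\Pr(E_1^c)\le4n2^{h_{\max}}e^{-\beta_n^2/2}=2^{1-h_{\max}}\delta\le\delta .
\]

\paragraph{The parameters $V_h$.} Let $t_j=\sqrt{2\log(2\cdot4^j/\delta)}$. A node $y$ of depth $j$ lies in the cell of each of its $j$ proper ancestors. So by C1, except with probability $\sum_{j\ge1}j2^je^{-t_j^2/2}=\delta$,
\[
|f(y)-f(x)|\le g(r_h)\,t_j\qquad\text{whenever $x\in\X_h$ is a proper ancestor of $y\in\X_j$.}
\]
We show that this implies $E_2$. Let $z$ lie in the cell of $x\in\X_h$, and put $m=\lfloor(1/\alpha+1/4)h\rfloor+1$. The nodes whose cells contain $z$ converge to $z$. Going from $x$ directly to the one of depth $m$, and then down one level at a time, gives
\[
|f(z)-f(x)|\le g(r_h)\,t_m+\sum_{j\ge m}g(r_j)\,t_{j+1}.
\]
Below, implied constants do not depend on $h$ or $n$. By C2 the series is $\Oh(\rho^{\alpha m}\sqrt m)$. Since $\alpha m\ge h+\alpha h/4$, this is $\Oh(\rho^h)=\Oh(g(r_h))$. Also $t_m^2\le(1+4/\alpha)h\log2+\Oh(1)$. Hence
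\[
|f(z)-f(x)|\le g(r_h)\big(t_m+\Oh(1)\big)\le g(r_h)\sqrt{(2+4/\alpha)h\log2+\Oh(1)} .
\]
By \eqref{eq:Dm}, the quantity under the root in $V_h$ is at least
\[
(2+4/\alpha)h\log2+C_2+2\log h_{\max}-\Oh(1).
\]
So $E_2$ holds as soon as $C_2+2\log h_{\max}$ exceeds a constant. This is true for all large $n$, and for every $n$ with $h_{\max}\ge1$ if $C_2$ is large enough.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We work on $E_1\cap E_2$, which has probability at least $1-2\delta$. We may assume that $L>0$, so all $n$ evaluations are made. With $s_*=\min_js_j$, inequality \eqref{eq:eval} gives
\begin{equation}\label{eq:master}
L\le4\max\{\beta_ns_*,\ \Lambda/\sqrt n\}.
\end{equation}

\paragraph{The dimension bound.} Let $N$ be the number of nodes that are ever active. One of them is evaluated $m\ge n/N$ times. If $m\ge2$, the average of its first $m-1$ observations predicts its value with mean squared error $\sigma^2/(m-1)\le\kappa/m$. If $m=1$, its prior variance is at most $\kappa$. In either case $s_*^2\le\kappa/m\le\kappa N/n$.

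If a node of depth $h$ is refined, then $L\le4\Lambda\rho^{\alpha h}$ by \eqref{eq:refine} and \eqref{eq:V}. By \eqref{eq:refine} and \eqref{eq:count}, at most $C\rho^{-ah}\le C(4\Lambda/L)^{a/\alpha}$ nodes of that depth are refined. There are at most $H$ such depths, and each refinement creates two nodes. So \eqref{eq:master}, with $B=16\max\{\kappa\beta_n^2,\Lambda^2\}$, gives
\[
nL^2\le BN\le B\Big(1+2HC(4\Lambda/L)^{a/\alpha}\Big).
\]
Bounding the sum by twice its larger term and solving for $L$, we obtain
\[
L\le\max\bigg\{\Big(\frac{2B}{n}\Big)^{1/2},\ \Big(\frac{4BHC(4\Lambda)^{a/\alpha}}{n}\Big)^{\alpha/(a+2\alpha)}\bigg\}.
\]
This proves \eqref{eq:dim}.

\paragraph{The information bound.} Clearly $s_*^2\le J_n/n$, so it remains to absorb the term $\Lambda/\sqrt n$. Let $x$, of depth $h$, be the first node evaluated. Since $\mu_0=0$,
\[
\tau\le u(x)\le\beta_ns_1+V_h\le2\max\{\beta_ns_1,\ \Lambda/\sqrt n\}.
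\]
For large $n$ we have $2\Lambda/\sqrt n<\tau$, and so $\beta_n\sqrt{J_n}\ge\beta_ns_1\ge\tau/2$. Now \eqref{eq:master} gives
\[
L\le4\max\{1,\ 2\Lambda/\tau\}\,\beta_n\sqrt{J_n/n},
\]
which proves \eqref{eq:info}.

Finally, as in \citet{Sri12}, successive Schur complements give $\det(K+\sigma^2\mathrm{Id})=\prod_j(\sigma^2+s_j^2)$. Since $\log(1+t)\ge t/(1+t)$ and $s_j^2\le\kappa$,
\[
2I_n=\sum_j\log\Big(1+\frac{s_j^2}{\sigma^2}\Big)\ge\sum_j\frac{s_j^2}{\sigma^2+s_j^2}\ge\frac{J_n}{\sigma^2+\kappa}.
\]
This completes the proof.\hfill$\square$

\subsection{Details of Remarks~\ref{rem:depth} and~\ref{rem:dim}}\label{app:reading}

This subsection concerns the wording of SJ's statement and applies equally to their proof. It is not used above.

\paragraph{The depth limit.} Take $\X=[0,1]^2$ with the tree that halves a longest side, so $\rho=2^{-1/2}$. Let $f(x)=\xi_1x_1+\xi_2x_2$ with independent standard Gaussians $\xi_1,\xi_2$, so $\alpha=1$. The main text of SJ then sets $h_{\max}=\frac12\log_2n$, and the output is a union of grid squares of side $\ell\asymp n^{-1/4}$.

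Suppose $\xi_1,\xi_2\in[2\tau,3\tau]$, which has positive probability. The ranges of $f$ on consecutive squares of the bottom row overlap in length $\xi_2\ell\ge2\tau\ell$. For large $n$, one of these ranges therefore extends at least $\tau\ell$ on both sides of $\tau$, and the loss is at least $\tau\ell$. But $K$ has rank at most two, so $J_n=\Oh(\log n)$. Thus \eqref{eq:info} fails for small $\delta$ with this depth limit.

\paragraph{The dimension.} To make $\tilde D$ independent of $n$, fix one large budget $n_0$. Write $w_h$ for the value of $V_h$ at that budget, and use $w_h$ in the definition of $\zeta$.

\begin{proposition}
(i) If $\X$ is doubling, for example a subset of Euclidean space, then \eqref{eq:count} holds for every $a\ge0$ with $M(\zeta(r),r)=\Oh(r^{-a})$.
(ii) For general $\X$, take $g$ proportional to $r^\alpha$, as C1 and C2 always allow. Then almost surely \eqref{eq:count} holds for every $a>\tilde D$.
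\end{proposition}

\begin{proof}
Depths with $2^h\le h_{\max}$ have only $\Oh(\log n)$ nodes. At the other depths, passing from $n_0$ to $n$ adds at most $2h\log2$ under the root in $V_h$. This at most doubles that quantity, so $V_h\le2w_h$. It therefore suffices to show that $N_h(8)=\Oh(\rho^{-ah})$, where
\[
N_h(c)=\#\{x\in\X_h:|f(x)-\tau|\le cw_h\}.
\]

(i) The counted nodes lie in $\zeta(r_h)$, which is covered by $M(\zeta(r_h),r_h)$ balls of radius $r_h$. By doubling and separation, each ball contains $\Oh(1)$ nodes of depth $h$.

(ii) For $r=v_2\rho^h$ the difference $h_r-h$ is constant, so $10w_{h_r}\ge\varepsilon w_h$ for a constant $\varepsilon>0$. Hence $N_h(\varepsilon)\le M(\zeta(r),r)=\Oh(\rho^{-ah})$ for $a>\tilde D$. We show that for each rational $a$, almost surely, this bound on $N_h(\varepsilon)$ implies the same bound on $N_h(8)$. We use Lemma~9 of \citet{Cas50}: given intervals with lengths tending to zero, almost every point that lies in infinitely many of their concentric dilates by a fixed factor lies in infinitely many of the intervals themselves.

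Cover $\{x:k(x,x)>0\}$ by countably many open sets $U$, each with a point $x_U\in U$ such that $\phi=k(\cdot,x_U)$ has a positive infimum on $U$. Almost surely $f$ vanishes outside their union, so finitely many of them cover the compact set $\{f\ge\tau/2\}$. This set contains all counted nodes for large $h$, so it is enough to count within one $U$.

Write $f=\xi\phi+f'$, where $\xi=f(x_U)/k(x_U,x_U)$ is Gaussian and independent of $f'$, and condition on $f'$. On $U$ we have $|f-\tau|=\phi\,|\xi-\psi|$, with $\psi=(\tau-f')/\phi$. For each $h$, cut $\mathbb{R}$ into intervals of length $\varepsilon w_h/\sup_U\phi$. For an integer $b\ge1$, call such an interval \emph{$b$-heavy} if it contains $\psi(x)$ for more than $b\rho^{-ah}$ nodes $x\in\X_h\cap U$.

The nodes of $U$ counted by $N_h(8)$ have $\psi(x)$ within a bounded number of intervals of $\xi$. Suppose their number is not $\Oh(\rho^{-ah})$. Then for every $b$, the point $\xi$ lies in a fixed dilate of infinitely many $b$-heavy intervals. By Cassels' lemma it almost surely lies in infinitely many $b$-heavy intervals. So for every $b$ we have $N_h(\varepsilon)>b\rho^{-ah}$ infinitely often, contradicting the bound on $N_h(\varepsilon)$.
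\end{proof}

\end{document}
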